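# Bounded Regret for Adversarial Convex Bandits with Two Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner evaluates an unknown convex loss at two points in every round, and then plays the better one. Bhaskara et al. (2023) showed that two such probes give bounded regret if the whole loss function is revealed afterwards, and asked whether probes also break the $\sqrt T$ barrier for adversarial bandits. This was recently answered for finitely many arms. We answer it for bandit convex optimization. For arbitrary $G$-Lipschitz convex losses on a convex set of diameter $D$ in $\mathbb R^d$, we give a policy with expected regret $O(GD\,d^{13/2})$ at every horizon. The policy needs no smoothness, no strong convexity and no knowledge of the horizon, and it uses only the difference between the two observed values. We also show that regret linear in $d$ is unavoidable, and determine the optimal dependence on the reliability with which the better probe is played.

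## 1 Introduction

A decision maker can often test a few options before committing to one. A router can measure two ways of splitting traffic, and a controller can simulate two settings. Bhaskara et al. (2023) model this by letting an online learner *probe* a few actions and play the best of them. The benchmark remains the best single action in hindsight.

When the entire loss function is revealed after each round, they show that two probes give regret independent of the horizon $T$, for linear and for convex losses. Their results under bandit feedback need stochastic rewards. They pose as their main open problem whether probes improve on $\sqrt T$ regret for adversarial bandits, and they also ask whether probes help when the arms have low-dimensional structure.

Guan (2026) resolved the case of $n$ unstructured arms, where two probes give regret $\Theta(\min\{T,n\})$. This does not settle the convex case. Applied to an $\varepsilon$-net of a $d$-dimensional set, it gives regret of order $\varepsilon^{-d}+\varepsilon T$, which is at best $T^{d/(d+1)}$. The best published bound that we know for convex losses is the $O(\sqrt{dT})$ bound for ordinary two-point feedback (Shamir, 2017), and it makes no use of the right to play the better point.

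Do two function values per round suffice for bounded regret against arbitrary Lipschitz convex losses? We show that they do, with a bound polynomial in the dimension.

**Contributions.** Section 2 sets up the model. Section 3 presents our main result, a policy with regret $O(GD\,d^{13/2})$ at all horizons simultaneously. Two opposing forces shape this policy. The first is that the learner gains when its probes disagree.

**Example 1.** The action set is $[-1,1]$ and $f_t(x)=\varepsilon_t x$, where the $\varepsilon_t$ are independent uniform signs. Let $X$ be another uniform sign. Probing $(X,X)$ gives regret of order $\sqrt T$. Probing $(X,-X)$ gives loss $-1$ in every round, and so regret at most zero.

Each probe has the same distribution under both strategies, and only their coupling differs. The second force is that spreading the probes is costly when the losses are curved.

**Example 2.** On the same set, let $f_t(x)=|x|$ for all $t$. Probing $(X,-X)$ now gives regret $T$. Two independent draws from exponential weights with a fixed learning rate lose order $1/t$ in round $t$, so their regret is of order $\log T$.

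The spread must therefore adapt to the losses, and it must be able to shrink faster than it does under exponential weights. In higher dimensions it must shrink at unrelated rates in different directions, while the same two probes supply all of the learner's information.

We handle this in three steps.

- Section 3.1 gives a full-information algorithm for Lipschitz functions. Its regret is a constant plus a small multiple of the functions' $L^1$ norms under its own distributions.
- Section 3.2 attaches to any distribution an ellipsoid and a vector field. Each component of the field varies only at the scale of the corresponding axis of the ellipsoid. This is the main new construction.
- Section 3.3 uses the field to build a loss estimator. Its Lipschitz constant is $O(d)$ however thin the ellipsoid is, and its $L^1$ norm is controlled by the gap between the two probed values.

The gain from playing the better probe then cancels every term that grows with $T$. Section 3.5 extends the result to imperfect hints, and Section 4 gives lower bounds.

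**Related literature.** The closest papers are Bhaskara et al. (2023) and Guan (2026). The former uses the gain from the better probe to pay for the instability of a full-information algorithm. The latter does so for finite-armed bandits, using differences between rewards observed in the same round. We use the same accounting. Charging only the better of two actions also appears, as *weak regret*, in dueling bandits (Yue et al., 2012).

Convex optimization with two-point feedback was studied by Agarwal et al. (2010), Duchi et al. (2015) and Shamir (2017). In its online form the learner pays the average of the two losses, and $\sqrt T$ regret is unavoidable. Eldowa et al. (2026) combine tree-structured algorithms with two-point feedback for Lipschitz losses, again charging for both points.

Several of our tools come from one-point bandit convex optimization. Sampling from a sphere is due to Flaxman et al. (2005), and sampling from an adaptive ellipsoid to Abernethy et al. (2008). Bubeck et al. (2017) feed exponential weights a surrogate loss built from the current distribution. Lattimore and György (2023) and Fokkema et al. (2024) use surrogates whose curvature pays for exploration. Our surrogate has the same purpose, but it must also admit a uniformly Lipschitz estimator.

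Our full-information algorithm is an infinite-depth form of nested exponential weights (Martin et al., 2022), and is related to algorithmic chaining (Cesa-Bianchi et al., 2017). Summing potentials over scales to remove a dependence on the horizon also appears in contextual search (Liu et al., 2021). Our ellipsoid is a variant of the position of Lewis (1978) and of the scatter estimators of Maronna (1976).

## 2 Model

The action set $K\subset\mathbb R^d$ is compact and convex, with Euclidean diameter at most $D$. We assume that it has nonempty interior, since otherwise we can pass to its affine hull. An adversary fixes convex $G$-Lipschitz functions $f_1,f_2,\ldots:K\to\mathbb R$ in advance. The learner knows $K$ and $G$.

In round $t$ the learner simultaneously chooses two probes $\xi_t,\xi_t'\in K$, possibly at random. It observes $f_t(\xi_t)$ and $f_t(\xi'_t)$, and pays the smaller value. This is the AllProbe model of Bhaskara et al. (2023), with convex losses.

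It is useful to treat a slightly more general payment. Let $\Delta_t=f_t(\xi_t)-f_t(\xi_t')$. For $\gamma\in[0,1]$, define

$$
\mathrm{Reg}_T(\gamma)=\mathbb E\sum_{t=1}^T\left[\frac{f_t(\xi_t)+f_t(\xi'_t)}{2}-\frac\gamma2|\Delta_t|\right]-\min_{x\in K}\sum_{t=1}^T f_t(x).
$$

This is the regret of a learner who plays the better probe with probability $(1+\gamma)/2$. Our main interest is $\gamma=1$, where the bracket equals $\min\{f_t(\xi_t),f_t(\xi_t')\}$. The case $\gamma=0$ is ordinary two-point feedback.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\nabla w$ for the Jacobian of a map $w$. For a distribution $p$ on $K$, let $p(h)=\int h\,dp$. The matrix $\Pi_i$ projects onto the first $i$ coordinates, and $\Pi_0=0$.

## 3 Bounded regret with two probes

**Theorem 1.** *For every $\gamma\in(0,1]$ there is a policy such that, for every sequence of convex $G$-Lipschitz losses and every $T$,*

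$$
\mathrm{Reg}_T(\gamma)\le \frac{4\cdot10^5\,GD\,d^{13/2}}{\gamma}.
$$

*The policy does not depend on $T$, and it uses its observations only through the differences $\Delta_t$.*

We build the policy in Sections 3.1–3.4, where we rescale actions and losses so that $G=D=1$. All proofs are in Appendix A.

### 3.1 Weights on a tree

The first ingredient is a full-information algorithm. It does not require convexity, which matters because our loss estimates will not be convex.

**Proposition 1.** *Fix $L>0$ and $\eta\in(0,1]$. There is a deterministic rule that maps $L$-Lipschitz functions $h_1,\ldots,h_{t-1}:K\to\mathbb R$ to a distribution $p_t$ with support $K$, such that for every such sequence, every $T$ and every $x\in K$,*

$$
\sum_{t=1}^T\big(p_t(h_t)-h_t(x)\big)\le\frac{121\,dL}{\eta}+\eta\sum_{t=1}^Tp_t(|h_t|).
$$

The rule descends a tree of cells whose diameters halve at each level. At depth $j$ it uses exponential weights with temperature proportional to $2^{-j/2}$. These temperatures are summable, which bounds the first term. The ratios of cell diameter to temperature are also summable, which bounds the second.

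**Example 2 continued.** Suppose for the moment that $f_t$ is revealed in full. Apply Proposition 1 to $h_t=f_t-p_t(f_t)$ with $\eta=1/2$, and draw both probes independently from $p_t$. Jensen's inequality gives $\mathbb E|\Delta_t|\ge p_t(|h_t|)$, so the gain from the better probe cancels the last sum. The regret is at most $242\,GD\,d$, and the logarithm in Example 2 disappears.

### 3.2 An ellipsoid and a vector field

Under bandit feedback we will probe inside an ellipsoid fitted to $p_t$. This distribution may put a little mass very far from the rest, so we fit the ellipsoid to first moments rather than to the covariance. Set

$$
\rho=\frac1{18\,d^{5/2}}.
$$

**Lemma 1.** *Let $p$ have support $K$ and mean $\mu$. There are an orthonormal basis $e_1,\ldots,e_d$ and numbers $\sigma_1\ge\cdots\ge\sigma_d>0$ for which the functions*

$$
y_k(x)=\frac{\langle e_k,x-\mu\rangle}{\sigma_k},\qquad y=(y_1,\ldots,y_d)^\top,\qquad N=\sqrt{1+|y|^2}
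$$

*satisfy the following.*

1. *$p(y)=0$ and $p(yy^\top/N)=I$.*
2. *$p(|\langle\theta,y\rangle|)\le\sqrt{2d}\,|\theta|$ for every $\theta\in\mathbb R^d$.*
3. *The point $\Phi(z)=\mu+\rho\sum_k\sigma_kz_ke_k$ lies in $K$ whenever $|z|\le1$.*

The ratio $\sigma_1/\sigma_d$ can be arbitrarily large, so our bounds must not depend on it. The next proposition makes this possible.

**Proposition 2.** *In the setting of Lemma 1, there is a smooth map $b:\mathbb R^d\to\mathbb R^d$ with the following properties.*

1. *$|b(x)|\le1$ for every $x$.*
2. *The matrix $p(by^\top)$ is symmetric, and $p(by^\top)\succeq3\rho I$.*
3. *$|\Pi_iy(x)|\cdot\|\nabla(\Pi_ib)(x)\|\le1/\sigma_i$ for every $x$ and $i$.*

The second property says that $b$ points away from the mean on average, in every direction. It will let the curvature of the loss pay for the spread of the probes. The third says that the components of $b$ along long axes are insensitive to changes at the scale of short axes.

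The field $y/N$ has the first two properties. It can fail the third, because its first component varies at scale $\sigma_d$ through $N$. The proof builds a separate field for each of the $d$ scales, and combines their successive differences so that $p(by^\top)$ becomes a sum of squares.

### 3.3 The probes and the estimator

Given $p$, take $y$ and $\Phi$ from Lemma 1 and $b$ from Proposition 2. Then proceed as follows.

1. Draw $\Theta$ uniformly from the unit sphere, and independently draw $U$ uniformly from $[-1,1]$. Let $\Theta^{(i)}$ denote $\Theta$ with its $i$th coordinate multiplied by $U$.
2. Given these, draw $i\in\{1,\ldots,d\}$ with probability $q_i=\frac12(\Theta_i^2+1/d)$.
3. Probe $\xi=\Phi(\Theta)$ and $\xi'=\Phi(\Theta^{(i)})$, and let $\Delta=f(\xi)-f(\xi')$.
4. Form the function

$$
h(x)=\frac{d\,\Theta_i\,\Delta}{\rho\,q_i}\;\omega_i(x),\qquad\text{where}\quad
\omega_i=y_i\big(1+\langle\Theta,\Pi_ib\rangle\big)+b_i\,\langle\Theta,\Pi_{i-1}y\rangle .
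\tag{1}
$$

**Proposition 3.** *For every convex $1$-Lipschitz $f:K\to\mathbb R$, the following hold.*

1. *The function $h$ is always $20d$-Lipschitz.*
2. *It always satisfies $p(|h|)\le77\,d^{9/2}\,|\Delta|$.*
3. *For every $x\in K$,*

$$
\mathbb E\left[\frac{f(\xi)+f(\xi')}2\right]-f(x)\le\mathbb E\big[p(h)-h(x)\big].
$$

To see the idea, average the tangent planes of $f$ over the ellipsoid, giving more weight to points in the direction $b(x)$. This gives a lower bound on $f(x)$ in terms of an averaged gradient and a symmetric curvature matrix. By symmetry, each off-diagonal entry of this matrix can be measured by moving along either of its two axes. Formula (1) always uses the shorter one. The observed difference is then of order at most $\rho\sigma_i$, and the function $\omega_i/\rho$ that it multiplies has slope of order at most $1/(\rho\sigma_i)$. The two scales cancel.

### 3.4 The policy

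Run the rule of Proposition 1 with

$$
L=20d,\qquad \eta=\frac{\gamma}{154\,d^{9/2}}.
$$

In round $t$, apply the procedure of Section 3.3 to $p_t$, and pass the resulting function $h_t$ back to the rule. With this choice, $\eta\,p_t(|h_t|)\le\frac\gamma2|\Delta_t|$. Each round's contribution to the last sum in Proposition 1 is thus covered by that round's gain from the better probe.

### 3.5 Generalization: imperfect hints

Suppose the learner must choose between its probes before it sees their values. An oracle tells it which probe is better, but may be wrong in up to $W$ adversarially chosen rounds. Both true values are revealed after the play. Bhaskara et al. (2023) obtain regret of order $\sqrt{W+1}$ when the entire loss function is revealed. The same dependence is possible with two values.

**Corollary 1.** *Let $C=4\cdot10^5d^{13/2}$. If $W$ is known, there is a policy whose expected regret is at most $GD\,(C+2\sqrt{CW})$ at every horizon.*

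## 4 Lower bounds

Neither the dimension nor the factor $1/\gamma$ can be removed from Theorem 1.

**Proposition 4.** *Let $K$ be the unit ball and $G=1$. Fix any policy and any horizon $T$.*

1. *For every $\gamma\in[0,1]$, some sequence of linear losses has $\mathrm{Reg}_T(\gamma)\ge\frac12\min\{T,\lfloor d/8\rfloor\}$.*
2. *For every $\gamma\in(0,1/4]$, some sequence of linear losses has $\mathrm{Reg}_T(\gamma)\ge\frac1{17}\min\{\sqrt T,1/\gamma\}$.*

The second bound is matched by our policy. If $\gamma<1/\sqrt T$, run the policy with parameter $\gamma'=1/\sqrt T$ and use $\mathrm{Reg}_T(\gamma)\le\mathrm{Reg}_T(\gamma')+\gamma'TGD/2$. Otherwise, use Theorem 1 directly. This gives the following corollary.

**Corollary 2.** *On the unit ball with $G=1$ and $\gamma\in(0,1/4]$, the minimax value of $\mathrm{Reg}_T(\gamma)$ is $\Theta(\min\{\sqrt T,1/\gamma\})$, with constants that depend only on $d$.*

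## 5 Discussion and future work

Two function values per round suffice for bounded regret against arbitrary Lipschitz convex losses. Moreover, any fixed advantage over a coin toss in choosing the better probe is enough.

Our result settles the dependence on the horizon, but not the exponent of the dimension, which lies between $1$ and $13/2$. A factor $d^{5/2}$ comes from Proposition 2, and we do not know whether it is necessary there. The policy is explicit, but it maintains weights on an infinite tree, and we make no claim of computational efficiency.

We also assumed that the losses are Lipschitz and fixed in advance. Against an adversary who reacts to past probes, the same proof bounds the expected regret to each fixed point, but not to a point chosen after the play. We leave that case open, along with convex losses that are bounded but not Lipschitz.

## References

- J. Abernethy, E. Hazan and A. Rakhlin (2008). Competing in the dark: An efficient algorithm for bandit linear optimization. *COLT*.
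- A. Agarwal, O. Dekel and L. Xiao (2010). Optimal algorithms for online convex optimization with multi-point bandit feedback. *COLT*.
- A. Bhaskara, S. Gollapudi, S. Im, K. Kollias and K. Munagala (2023). Online learning and bandits with queried hints. *ITCS*. arXiv:2211.02703.
- S. Bubeck, Y. T. Lee and R. Eldan (2017). Kernel-based methods for bandit convex optimization. *STOC*.
- N. Cesa-Bianchi, P. Gaillard, C. Gentile and S. Gerchinovitz (2017). Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*.
- J. Duchi, M. Jordan, M. Wainwright and A. Wibisono (2015). Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Transactions on Information Theory*.
- K. Eldowa, T. Rahier, A. Cablant, P. Mertikopoulos and P. Gaillard (2026). Leveraging similarities in multi-armed bandits. arXiv:2606.23414.
- A. Flaxman, A. Kalai and H. B. McMahan (2005). Online convex optimization in the bandit setting: Gradient descent without a gradient. *SODA*.
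- H. Fokkema, D. van der Hoeven, T. Lattimore and J. Mayo (2024). Online Newton method for bandit convex optimisation. *COLT*.
- Y. Guan (2026). Bandits with probing: Optimal coverage and the role of feedback. arXiv:2609.15248.
- T. Lattimore and A. György (2023). A second-order method for stochastic bandit convex optimisation. *COLT*.
- D. R. Lewis (1978). Finite dimensional subspaces of $L_p$. *Studia Mathematica*.
- A. Liu, R. Paes Leme and J. Schneider (2021). Optimal contextual pricing and extensions. *SODA*.
- R. Maronna (1976). Robust M-estimators of multivariate location and scatter. *Annals of Statistics*.
- M. Martin, P. Mertikopoulos, T. Rahier and H. Zenati (2022). Nested bandits. *ICML*.
- O. Shamir (2017). An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *Journal of Machine Learning Research*.
- Y. Yue, J. Broder, R. Kleinberg and T. Joachims (2012). The $K$-armed dueling bandits problem. *Journal of Computer and System Sciences*.

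# Appendix

## A Proofs

### Proof of Proposition 1

*The tree.* In a set of diameter at most $\delta$, a maximal $\delta/4$-separated subset has at most $n=9^d$ points, by comparing volumes. Hence every nonempty compact set of diameter at most $\delta$ is a union of $n$ nonempty compact subsets of diameter at most $\delta/2$, with repetitions allowed.

Iterating gives an infinite $n$-ary tree with a compact set $K_v$ at each node $v$. The root $o$ has $K_o=K$, each set is the union of its children's sets, and sets at depth $j$ have diameter at most $2^{-j}$. Every infinite path from the root determines one point of $K$, and every point of $K$ arises in this way.

*The rule.* Let $\lambda_j=(16L/\eta)\,2^{-j/2}$. For a continuous $S:K\to\mathbb R$ we define values $V_S(v)$ that satisfy, at each node $v$ of depth $j$,

$$
V_S(v)=-\lambda_j\ln\Big(\frac1n\sum_{c\text{ child of }v}e^{-V_S(c)/\lambda_j}\Big).
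\tag{2}
$$

To construct them, assign the value $\min_{K_v}S$ to each node $v$ at depth $J$, and apply (2) upwards. The right side of (2) is monotone in the children's values, commutes with adding a constant to all of them, and lies between their minimum and maximum. So the value at a fixed node is bounded and nondecreasing in $J$. Its limit is $V_S(v)$, and these limits satisfy (2). We have $V_0\equiv0$, and for every continuous $h$,

$$
\min_{K_v}h\le V_{S+h}(v)-V_S(v)\le\max_{K_v}h.
\tag{3}
$$

Indeed, (3) holds at depth $J$ in the truncated construction, and it is preserved by (2) and by limits.

Let $S_t=h_1+\cdots+h_t$. Draw a path $o=v_0,v_1,\ldots$ by moving from a node $v$ at depth $j$ to its child $c$ with probability

$$
\frac1n\exp\Big(\frac{V_{S_{t-1}}(v)-V_{S_{t-1}}(c)}{\lambda_j}\Big).
$$

These probabilities sum to one by (2). Let $X$ be the point that the path determines, and let $p_t$ be its law. Every node is visited with positive probability, so $p_t$ has support $K$.

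*One round.* Fix $t$, and let $M_j=V_{S_t}(v_j)-V_{S_{t-1}}(v_j)$ and $Y_j=M_{j+1}-M_j$. By (3),

$$
|Y_j|\le L2^{-j}\qquad\text{and}\qquad|M_j-h_t(X)|\le L2^{-j}.
$$

Equation (2) for $S_t$ gives $\mathbb E[e^{-Y_j/\lambda_j}\mid v_j]=1$. By Jensen's inequality, $\mathbb E[Y_j\mid v_j]\ge0$. So $(M_j)$ is a bounded submartingale with limit $h_t(X)$, and

$$
\Gamma:=p_t(h_t)-M_0=\sum_{j\ge0}\mathbb E Y_j
$$

is finite and nonnegative. The variable $\mathbb E[h_t(X)\mid v_j]-M_j$ is nonnegative and has mean at most $\Gamma$. Therefore

$$
\mathbb E|M_j|\le p_t(|h_t|)+\Gamma\qquad\text{for all }j.
\tag{4}
$$

Let $\epsilon_j=L2^{-j}/\lambda_j=(\eta/16)2^{-j/2}$, so that $|Y_j|/\lambda_j\le\epsilon_j\le1$. Since $e^{-a}\le1-a+a^2$ for $|a|\le1$, the identity $\mathbb Ee^{-Y_j/\lambda_j}=1$ and (4) give

$$
\mathbb EY_j\le\frac{\mathbb EY_j^2}{\lambda_j}\le\epsilon_j\,\mathbb E|Y_j|\le2\epsilon_j\big(p_t(|h_t|)+\Gamma\big).
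$$

As $\sum_j\epsilon_j\le\eta/4$, summing yields $\Gamma\le\frac\eta2\big(p_t(|h_t|)+\Gamma\big)$. Since $\eta\le1$, it follows that $\Gamma\le\eta\,p_t(|h_t|)$. That is,

$$
p_t(h_t)\le V_{S_t}(o)-V_{S_{t-1}}(o)+\eta\,p_t(|h_t|).
\tag{5}
$$

*All rounds.* By (2), $V_S(v)\le V_S(c)+\lambda_j\ln n$ for every child $c$ of a node $v$ at depth $j$. Along a path that determines $x$, the values $V_{S_T}(v_j)$ tend to $S_T(x)$, by (3) with $S=0$. Hence

$$
V_{S_T}(o)\le S_T(x)+\ln n\sum_{j\ge0}\lambda_j=S_T(x)+\frac{16\ln9}{1-2^{-1/2}}\cdot\frac{dL}\eta\le S_T(x)+\frac{121\,dL}\eta.
$$

Summing (5) over $t$ completes the proof. ∎

### Proof of Lemma 1

Let $X\sim p$. For invertible matrices $A$, consider

$$
\Psi(A)=\mathbb E\sqrt{1+|A(X-\mu)|^2}-\ln|\det A|.
$$

Since $p$ is not supported on a hyperplane, the first term is at least a positive constant times $\|A\|$. So $\Psi(A)\to\infty$ when $\|A\|\to\infty$ or $\det A\to0$, and a minimizer exists. Multiplying $A$ on the left by an orthogonal matrix does not change $\Psi$, so we may take the minimizer to be positive definite. Write it as $A=\sum_k\sigma_k^{-1}e_ke_k^\top$ with $\sigma_1\ge\cdots\ge\sigma_d$. (The positive definite minimizer is unique by strict convexity, and we fix a measurable choice of eigenbasis.) Then $y(x)$ is the vector $A(x-\mu)$ written in this basis.

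Clearly $p(y)=0$. For every matrix $E$, written in the same basis, the derivative of $\Psi((I+aE)A)$ at $a=0$ is $p(y^\top Ey/N)-\operatorname{tr}E$. This must vanish, which proves part 1.

Taking traces gives $p(|y|^2/N)=d$, so $p(N)=p(1/N)+d\le2d$. By Cauchy–Schwarz,

$$
p(|\langle\theta,y\rangle|)^2\le p(N)\,p(\langle\theta,y\rangle^2/N)\le2d\,|\theta|^2.
$$

This is part 2.

For part 3, let $|z|\le1$ and $\psi=\langle z,y\rangle/N$. Then $|\psi|\le1$ and $p(\psi y)=z$. Since $\rho\le1/2$, the function $1+\rho(\psi-p(\psi))$ is a probability density with respect to $p$. The mean of the reweighted distribution lies in $K$, and its $y$-coordinates are $\rho z$. This mean is therefore $\Phi(z)$. ∎

### Proof of Proposition 2

Use coordinates $x_k$ in which $\mu=0$ and $e_1,\ldots,e_d$ is the standard basis. For $j=1,\ldots,d$, define

$$
y^{(j)}_k(x)=\frac{x_k}{\max\{\sigma_k,\sigma_j\}},\qquad N_j=\sqrt{1+|y^{(j)}|^2}.
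$$

Then $\Pi_jy^{(j)}=\Pi_jy$ and $|\Pi_jy|\le N_j\le N$. Moreover,

$$
\sigma_j^2N_j^2=\sigma_j^2+\sum_kx_k^2\min\{1,\sigma_j^2/\sigma_k^2\},
$$

and therefore

$$
\sigma_jN_j\ge\sigma_iN_i\qquad\text{whenever }j\le i.
\tag{6}
$$

*One field for each scale.* Let $B_j=\Pi_j\,p(yy^\top/N_j)\,\Pi_j$. Since $N_j\le N$, Lemma 1 gives $B_j\succeq\Pi_j$. So its pseudoinverse satisfies $\|B_j^+\|\le1$, $B_jB_j^+=\Pi_j$ and $B_j^+=B_j^+\Pi_j$. Define

$$
w_j=\frac{B_j^+y^{(j)}}{N_j}=\frac{B_j^+\Pi_jy}{N_j},\qquad w_0=0.
$$

The map $u\mapsto u/\sqrt{1+|u|^2}$ takes values in the unit ball, and its Jacobian has norm at most $1/\sqrt{1+|u|^2}$. The linear map $x\mapsto y^{(j)}(x)$ has norm at most $1/\sigma_j$. Hence

$$
|w_j|\le1,\qquad\|\nabla w_j\|\le\frac1{\sigma_jN_j}.
\tag{7}
$$

Let $P_j=p(yw_j^\top)$. For $j\ge1$ we have $\Pi_jP_j=B_jB_j^+=\Pi_j$. In particular $P_d=I$, while $P_0=0$. Part 2 of Lemma 1 and $|w_j|\le1$ give $\|P_j\|\le\sqrt{2d}$. The differences $Q_j=P_j-P_{j-1}$ thus satisfy

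$$
\sum_{j=1}^dQ_j=I,\qquad\|Q_j\|\le2\sqrt{2d},\qquad\Pi_iQ_j=0\ \text{ for }i<j.
\tag{8}
$$

The last identity holds because $\Pi_iP_j=\Pi_i=\Pi_iP_{j-1}$ when $i<j$.

*Combining the fields.* Let $\Lambda=4d\sqrt{2d}$, and define

$$
b=\frac1\Lambda\sum_{j=1}^dQ_j\,(w_j-w_{j-1}).
$$

By (7) and (8), $|b|\le d\cdot2\sqrt{2d}\cdot2/\Lambda=1$. This is property 1.

Since $p\big((w_j-w_{j-1})y^\top\big)=Q_j^\top$, we have

$$
p(by^\top)=\frac1\Lambda\sum_{j=1}^dQ_jQ_j^\top,
$$

which is symmetric. For every $\theta$, (8) and Cauchy–Schwarz give

$$
|\theta|^2=\Big|\sum_jQ_j^\top\theta\Big|^2\le d\sum_j|Q_j^\top\theta|^2.
$$

So $p(by^\top)\succeq I/(d\Lambda)$. As $d\Lambda=4\sqrt2\,d^{5/2}\le6d^{5/2}=1/(3\rho)$, property 2 follows.

Finally, by (8), only the terms with $j\le i$ contribute to $\Pi_ib$. For these terms, (6) and (7) bound both $\|\nabla w_j\|$ and $\|\nabla w_{j-1}\|$ by $1/(\sigma_iN_i)$. Hence $\|\nabla(\Pi_ib)\|\le1/(\sigma_iN_i)$. Together with $|\Pi_iy|\le N_i$, this gives property 3. ∎

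### Proof of Proposition 3

We will use the bounds $q_i\ge\Theta_i^2/2$ and $q_i\ge|\Theta_i|/\sqrt d$.

*Part 1.* The affine map $\Pi_iy$ is $(1/\sigma_i)$-Lipschitz. The product rule and Proposition 2 give

$$
|\nabla\omega_i|\le\frac2{\sigma_i}+|y_i|\,\|\nabla(\Pi_ib)\|+|\Pi_{i-1}y|\,|\nabla b_i|+\frac1{\sigma_i}\le\frac5{\sigma_i}.
$$

The probes differ only along $e_i$, so $|\Delta|\le|\xi-\xi'|\le2\rho\sigma_i|\Theta_i|$. Therefore $|\nabla h|\le10d\,\Theta_i^2/q_i\le20d$.

*Part 2.* We have $|\omega_i|\le2|y_i|+|\langle\Pi_{i-1}\Theta,y\rangle|$, so Lemma 1 gives $p(|\omega_i|)\le3\sqrt{2d}$. Hence

$$
p(|h|)\le\frac{d^{3/2}}\rho\cdot3\sqrt{2d}\,|\Delta|=54\sqrt2\,d^{9/2}|\Delta|\le77\,d^{9/2}|\Delta|.
$$

*Part 3.* Let $F=f\circ\Phi$. This function is convex and Lipschitz on $\Phi^{-1}(K)$, which contains the unit ball, and $f(x)=F(y(x)/\rho)$ for $x\in K$. Let $Z$ be uniform in the unit ball. Since $F$ is differentiable almost everywhere in the ball, we can define

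$$
g=\mathbb E\,\nabla F(Z),\qquad H=\mathbb E\big[Z\,\nabla F(Z)^\top\big],\qquad s(x)=\frac{\langle g,y(x)\rangle+b(x)^\top H\,y(x)}\rho .
$$

The proof has four steps.

**Step 1: $H$ is symmetric and positive semidefinite.** For a Lipschitz function $\varphi$ on the unit ball, the divergence theorem states that

$$
\mathbb E\,\partial_i\varphi(Z)=d\,\mathbb E[\varphi(\Theta)\Theta_i].
\tag{9}
$$

Taking $\varphi=F$ and $\varphi(z)=z_lF(z)$ gives

$$
g_i=d\,\mathbb E[F(\Theta)\Theta_i],\qquad H_{li}=d\,\mathbb E[F(\Theta)\Theta_l\Theta_i]-\mathbf 1\{l=i\}\,\mathbb EF(Z).
\tag{10}
$$

So $H$ is symmetric, and

$$
\operatorname{tr}H=d\,\big(\mathbb EF(\Theta)-\mathbb EF(Z)\big).
\tag{11}
$$

For a unit vector $\theta$, we have $\theta^\top H\theta=\mathbb E[\langle\theta,Z\rangle\,\partial_\theta F(Z)]$. Condition on the chord of the ball that is parallel to $\theta$ and contains $Z$. On this chord $\langle\theta,Z\rangle$ is symmetric about zero, and $\partial_\theta F$ is a nondecreasing function of it. Hence $\theta^\top H\theta\ge0$.

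**Step 2: $\mathbb Eh(x)=s(x)$.** In this step $i$ is a fixed index. Flipping the signs of both $\Theta_i$ and $U$ preserves the law of $(\Theta,U)$ and leaves $\Theta^{(i)}$ unchanged. Thus

$$
\mathbb E[F(\Theta^{(i)})\Theta_i]=0,\qquad\mathbb E[F(\Theta^{(i)})\Theta_i\Theta_l]=0\quad\text{for }l\ne i.
$$

Next, apply (9) to the Lipschitz function

$$
\varphi(z)=z_i\,\mathbb E_UF(z_1,\ldots,Uz_i,\ldots,z_d)=\frac12\int_{-z_i}^{z_i}F(z_1,\ldots,a,\ldots,z_d)\,da.
$$

Its derivative $\partial_i\varphi(z)$ is the average of $F$ at $z$ and at the reflection of $z$ in the $i$th coordinate. So $d\,\mathbb E[F(\Theta^{(i)})\Theta_i^2]=\mathbb EF(Z)$.

Write $\Delta^{(i)}=F(\Theta)-F(\Theta^{(i)})$. Combining these three identities with (10) gives, for all $i$ and $l$,

$$
d\,\mathbb E[\Delta^{(i)}\Theta_i]=g_i,\qquad d\,\mathbb E[\Delta^{(i)}\Theta_i\Theta_l]=H_{li}.
$$

Averaging (1) over the random index cancels $q_i$. With $y$ and $b$ evaluated at $x$, we obtain

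$$
\mathbb Eh(x)=\frac1\rho\sum_{i=1}^d\Big(g_iy_i+\sum_{l\le i}b_lH_{li}y_i+\sum_{l<i}b_iH_{li}y_l\Big)=s(x),
$$

where the last equality uses $H_{li}=H_{il}$.

**Step 3: a lower bound on $f(x)$.** Let $R(z)=F(0)-F(z)+\langle\nabla F(z),z\rangle$. By convexity $R\ge0$, and

$$
\mathbb ER(Z)=F(0)-\mathbb EF(Z)+\operatorname{tr}H.
$$

The tangent plane of $F$ at $Z$, evaluated at $y(x)/\rho$, gives almost surely

$$
f(x)\ge F(0)-R(Z)+\frac{\langle\nabla F(Z),y(x)\rangle}\rho .
$$

The weight $1+\langle b(x),Z\rangle$ lies in $[0,2]$ and has mean one. Multiplying by it and taking expectations,

$$
f(x)\ge F(0)-2\,\mathbb ER(Z)+s(x)=2\,\mathbb EF(Z)-F(0)-2\operatorname{tr}H+s(x).
$$

Since $\mathbb EF(Z)\ge F(0)$ by Jensen's inequality,

$$
f(x)\ge\mathbb EF(Z)-2\operatorname{tr}H+s(x).
\tag{12}
$$

**Step 4: the cost of the probes.** Condition on the random index $i$, and on all of $\Theta$ except the sign of $\Theta_i$. That sign is still uniform, because $q_i$ does not depend on it. So $\Theta$ is uniform on the two endpoints of a chord, and $\Theta^{(i)}$ is uniform on the same chord. Convexity gives $\mathbb Ef(\xi')\le\mathbb Ef(\xi)=\mathbb EF(\Theta)$. By (11) and $\operatorname{tr}H\ge0$,

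$$
\mathbb E\left[\frac{f(\xi)+f(\xi')}2\right]\le\mathbb EF(Z)+\operatorname{tr}H.
\tag{13}
$$

On the other hand, $p(y)=0$ and $H\succeq0$, so property 2 of Proposition 2 gives

$$
p(s)=\frac1\rho\operatorname{tr}\big(H\,p(yb^\top)\big)\ge3\operatorname{tr}H.
$$

Subtracting (12) from (13),

$$
\mathbb E\left[\frac{f(\xi)+f(\xi')}2\right]-f(x)\le3\operatorname{tr}H-s(x)\le p(s)-s(x).
$$

By parts 1 and 2, $h$ is uniformly bounded on $K$. Step 2 and Fubini's theorem then show that the right side equals $\mathbb E[p(h)-h(x)]$. ∎

### Proof of Theorem 1

Take $G=D=1$, and run the policy of Section 3.4. Each $p_t$ has support $K$ and each $h_t$ is $20d$-Lipschitz, so by induction the policy is well defined.

Fix $x\in K$ and $T$. Apply part 3 of Proposition 3 conditionally on the past in each round. Then apply Proposition 1 to the realized sequence $h_1,\ldots,h_T$. This gives

$$
\mathbb E\sum_{t=1}^T\left[\frac{f_t(\xi_t)+f_t(\xi_t')}2-f_t(x)\right]\le\mathbb E\sum_{t=1}^T\big(p_t(h_t)-h_t(x)\big)\le\frac{121\,dL}\eta+\eta\,\mathbb E\sum_{t=1}^Tp_t(|h_t|).
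$$

By part 2 of Proposition 3 and the choice of $\eta$, the last term is at most $\frac\gamma2\,\mathbb E\sum_t|\Delta_t|$. Move it to the left side, and let $x$ minimize $\sum_{t\le T}f_t$. We obtain

$$
\mathrm{Reg}_T(\gamma)\le\frac{121\cdot20\cdot154\;d^{13/2}}\gamma\le\frac{4\cdot10^5\,d^{13/2}}\gamma .
$$

For general $G$ and $D$, apply this to the losses $x\mapsto f_t(Dx)/(GD)$ on $K/D$. ∎

### Proof of Corollary 1

Choose the probes by the policy of Theorem 1 with parameter $\gamma$, and play the recommended probe with probability $(1+\gamma)/2$. The hints do not affect the probes. When the hint is right, the expected loss of the play is the bracket in the definition of $\mathrm{Reg}_T(\gamma)$. When it is wrong, the expected loss is larger by $\gamma|\Delta_t|\le\gamma GD$. The regret is therefore at most $GD\,(C/\gamma+\gamma W)$. Take $\gamma=1$ if $W\le C$, and $\gamma=\sqrt{C/W}$ otherwise. ∎

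### Proof of Proposition 4

In both parts we use random losses. It suffices to bound the expected regret after fixing the policy's internal randomness.

*Part 1.* Draw $\theta$ uniformly from the unit sphere, and let $f_t(x)=-\langle\theta,x\rangle$ in every round. The best point has loss $-1$, so no round contributes negative regret.

For $t\le d/8$, construct orthonormal vectors $u_1,u_2,\ldots$ such that the probes of the first $t$ rounds lie in the span of $u_1,\ldots,u_{2t}$. This can be done with each $u_k$ determined by the numbers $\langle\theta,u_l\rangle$ for $l<k$. Given these numbers, the rest of $\theta$ is uniform on a sphere in the orthogonal complement of $u_1,\ldots,u_{k-1}$. By induction,

$$
\mathbb E\langle\theta,u_k\rangle^2=\frac{1-(k-1)/d}{d-k+1}=\frac1d .
$$

Hence $\mathbb E\max\{\langle\theta,\xi_t\rangle,\langle\theta,\xi_t'\rangle\}\le\sqrt{2t/d}\le1/2$. The learner's payment is at least the smaller probed loss, so each of the first $\min\{T,\lfloor d/8\rfloor\}$ rounds contributes at least $1/2$.

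*Part 2.* Let $m=\min\{T,\lfloor1/(12\gamma^2)\rfloor\}$. Set $f_t(x)=\varepsilon_tx_1$ for $t\le m$, with independent uniform signs $\varepsilon_t$, and set $f_t=0$ afterwards. The average of the two probed losses has mean zero, and $|\Delta_t|\le2$. So the learner's expected total payment is at least $-\gamma m$.

The best point has total loss $-|S|$, where $S=\sum_{t\le m}\varepsilon_t$. Since $\mathbb ES^2=m$ and $\mathbb ES^4\le3m^2$, Hölder's inequality gives $\mathbb E|S|\ge\sqrt{m/3}$. The expected regret is thus at least

$$
\sqrt{m/3}-\gamma m\ge\sqrt{m/12}.
$$

For $\gamma\le1/4$ we have $m\ge\min\{T,1/(24\gamma^2)\}$, and the claim follows because $\sqrt{12\cdot24}<17$. ∎
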